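# Exceptional times of the Wigner–Ville spectral density operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wigner–Ville operator of a locally stationary functional time series is known to converge to the time-varying spectral density operator if the transfer operator is Hölder continuous of order $\alpha>1/2$ in time and frequency. We determine how far this result can be improved for $0<\alpha<1$, with the error measured in Schatten $p$-norm and in mean square over frequencies. For every $\eta\ge0$ we find the largest possible Hausdorff dimension of the set of times at which the error is not $o(T^{-\eta})$. In trace norm the exponent $1/2$ is a strict barrier: above it convergence is uniform in time, with optimal rate $T^{1/2-\alpha}$, while at $\alpha=1/2$ it can fail at every time. Failure on this scale requires infinite dimension. In Hilbert–Schmidt norm, and hence for multivariate series, the largest dimension of the set of times without convergence is $1/(2\alpha)-1$ for $1/4<\alpha\le1/2$. In Schatten $p$-norm, failure at every time is possible exactly when $\alpha\le 1/(2\min(p,2))$. All lower bounds are attained by causal Gaussian moving averages.

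## 1. Introduction

The second-order dynamics of a stationary sequence of random curves are summarized by its spectral density operator (Panaretos and Tavakoli, 2013). For curves whose dynamics change slowly, van Delft and Eichler (2018) extended the theory of local stationarity of Dahlhaus (1996) to function spaces. Their time-varying spectral density operator describes a stationary process that approximates the observed one near a rescaled time $u$. The observed process has a spectrum of its own, the Wigner–Ville operator, which is the Fourier transform of its autocovariances centred at $u$. Section 4 of their paper connects the two. If the transfer operator is Hölder continuous of order $\alpha>1/2$, their squared Hilbert–Schmidt distance, integrated over frequencies, tends to zero at every $u\in(0,1)$.

The scalar form of this statement is Theorem 2.2 of Dahlhaus (1996). Neumann and von Sachs (1997) obtained convergence after integration over time under conditions of bounded variation type, and Dahlhaus (2012, Theorem 4.3) gave a version under conditions on the moving average coefficients. There are analogues for quantile-based spectra (Birr et al., 2016) and in continuous time (Bitter et al., 2021). These results provide sufficient conditions. They do not say at how many times the approximation can be poor.

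In function spaces there is also a choice of norm. Quantities such as the proportion of variance explained by dynamic principal components involve the trace, which is not continuous in the Hilbert–Schmidt norm. For this reason van Delft and Dette (2022) work in the trace norm.

Our aim is to settle the roles of smoothness, rate and norm together, in the class of transfer operators with a common Hölder exponent in time and frequency. We find three regimes. In the first there are no exceptional times, in the second they form a set of explicitly known maximal dimension, and in the third every time can be exceptional. The dimension in the second regime does not depend on the norm, but the point at which the third regime begins does. At $\alpha=1/2$, for example, Hilbert–Schmidt convergence holds outside a set of dimension zero, whereas trace-norm convergence can fail everywhere.

Two ideas are borrowed from harmonic analysis. Measuring a failure of convergence by Hausdorff dimension follows work on the Schrödinger equation (Sjögren and Sjölin, 1989; Barceló et al., 2011). Our upper bound reduces the problem to thin tubes in the time–lag plane and then counts their pairwise overlaps, in the manner of Córdoba (1977).

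Section 2 introduces the setting and states the main theorem. In section 3 we construct the processes that give the lower bounds, and in section 4 we derive the matching upper bounds. The technical lemmas are proved in the Appendix.

## 2. Locally stationary functional time series

### 2.1. Notation and terminology

Let $H=L^2([0,1])$, with complexification $H_{\mathbb C}$. We write $A^\dagger$ for the adjoint of an operator and put $(x\otimes y)z=\langle z,y\rangle x$. The Schatten $p$-norm is denoted by $\|\cdot\|_p$, so that $p=1,2,\infty$ give the trace, Hilbert–Schmidt and operator norms. For an operator-valued function $f$ of frequency, set

$$
\|f\|_{(p)}=\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\|f(\omega)\|_p^2\,d\omega\Big)^{1/2},
\qquad
\hat f(s)=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)e^{\mathrm is\omega}\,d\omega .
$$

Hausdorff dimension is denoted by $\dim$. A process is called *scalar* if it takes values in a one-dimensional subspace of $H$. Positive constants $c,C$ may depend on the process and on the exponents. They do not depend on $u$, $T$ or the dyadic scales introduced in section 4.

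### 2.2. Assumptions

Fix $0<\alpha<1$. We use the frequency domain conditions of van Delft and Eichler (2018), without their restriction to $\alpha>1/2$.

**(A1)** The sequence $\varepsilon_t=\int_{-\pi}^{\pi}e^{\mathrm i\omega t}dZ_\omega$ is a centred, weakly stationary white noise in $H$ with trace-class covariance operator $\Sigma$, and

$$X_{t,T}=\int_{-\pi}^{\pi}e^{\mathrm i\omega t}\mathcal A^{(T)}_{t,\omega}\,dZ_\omega$$

for bounded operators $\mathcal A^{(T)}_{t,\omega}$ on $H_{\mathbb C}$, strongly measurable in $\omega$.

**(A2)** There are bounded operators $\mathcal A_{u,\omega}$, $u\in[0,1]$, such that

$$\sup_{1\le t\le T}\sup_\omega\|\mathcal A^{(T)}_{t,\omega}-\mathcal A_{t/T,\omega}\|_\infty=O(1/T).$$

Outside the sample we use the convention $\mathcal A^{(T)}_{t,\omega}=\mathcal A_{0,\omega}$ for $t<1$ and $\mathcal A^{(T)}_{t,\omega}=\mathcal A_{1,\omega}$ for $t>T$.

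**(A3)** The function $\mathcal A$ is $2\pi$-periodic in $\omega$, and

$$\|\mathcal A_{u,\omega}-\mathcal A_{v,\lambda}\|_\infty\le C\big(|u-v|^\alpha+|\omega-\lambda|^\alpha\big).$$

### 2.3. Exceptional times

Put $t_s^\pm=\lfloor uT\pm s/2\rfloor$, so that $t_s^+-t_s^-=s$. The local autocovariance operator and the Wigner–Ville operator are

$$
\mathcal C^{(T)}_{u,s}=\mathbb E\big[X_{t_s^+,T}\otimes X_{t_s^-,T}\big],
\qquad
\mathcal F^{(T)}_{u,\omega}=\frac1{2\pi}\sum_{s\in\mathbb Z}\mathcal C^{(T)}_{u,s}e^{-\mathrm i\omega s}.
$$

The series converges in $\|\cdot\|_{(2)}$, since each of its two tails is a tail of the Fourier series of a bounded function. The time-varying spectral density operator is $\mathcal F_{u,\omega}=(2\pi)^{-1}\mathcal A_{u,\omega}\Sigma\mathcal A_{u,\omega}^\dagger$. We study the error and its exceptional set,

$$
\Delta_{T,p}(u)=\big\|\mathcal F^{(T)}_{u,\cdot}-\mathcal F_{u,\cdot}\big\|_{(p)},
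\qquad
E_p(\eta)=\Big\{u\in(0,1):\limsup_{T\to\infty}T^\eta\Delta_{T,p}(u)>0\Big\}.
$$

In this notation, the theorem of van Delft and Eichler says that $E_2(0)$ is empty for $\alpha>1/2$. Define

$$
\eta^*=\min\Big\{\frac\alpha2,\ \alpha-\frac14,\ 2\alpha-\frac1p\Big\},
\qquad
d(\alpha,\eta)=\frac{1-2\alpha+2\eta}{\min(1,2\alpha)-2\eta}.
$$

**Theorem 2.1.** *Let $0<\alpha<1$, $1\le p\le\infty$ and $\eta\ge0$, and consider processes that satisfy (A1) to (A3).*

*(i) If $\alpha>1/2$, every such process satisfies $\sup_{0<u<1}\Delta_{T,1}(u)=O(T^{1/2-\alpha})$. In particular, $E_p(\eta)$ is empty for $\eta<\alpha-1/2$.*

*(ii) If $\alpha-1/2\le\eta<\eta^*$, every such process satisfies $\dim E_p(\eta)\le d(\alpha,\eta)<1$. There is a scalar Gaussian process for which $E_p(\eta)$ is nonempty and has dimension $d(\alpha,\eta)$.*

*(iii) If $\eta\ge\eta^*$, there is a Gaussian process with $E_p(\eta)=(0,1)$. It can be chosen scalar if $\eta\ge\min(\alpha/2,\alpha-1/4)$.*

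For $1/2<\alpha<1$, the best rate that can be guaranteed at every time is thus $T^{1/2-\alpha}$. At almost every time the critical exponent improves to $\alpha/2$ in Hilbert–Schmidt norm and to $\min(\alpha/2,2\alpha-1)$ in trace norm. Taking $\eta=0$ gives the result for convergence itself.

**Corollary 2.2.** *Let $q=\min(p,2)$. Under (A1) to (A3), the set of times at which $\Delta_{T,p}(u)$ does not tend to zero*

- *is empty if $\alpha>1/2$;*
- *has maximal Hausdorff dimension $1/(2\alpha)-1$ if $1/(2q)<\alpha\le1/2$;*
- *can be all of $(0,1)$ if $\alpha\le1/(2q)$.*

For $1<p<2$, the maximal dimension therefore jumps from $p-1$ to $1$ as $\alpha$ decreases to $1/(2p)$. If all transfer operators map into one finite-dimensional subspace, the Schatten norms are equivalent and $E_p(\eta)=E_2(\eta)$, so there is no jump.

**Remark 2.3.** For fixed $s$, continuity of $\mathcal A$ gives $\mathcal C^{(T)}_{u,s}\to\int_{-\pi}^\pi\mathcal F_{u,\omega}e^{\mathrm i\omega s}d\omega$ in trace norm. Hence the array determines $\mathcal F$ for every $\alpha>0$. The failure at exceptional times comes from the accumulation of many small covariances at long lags.

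## 3. Extremal moving average processes

Let $\xi_t$ be independent standard normal variables, let $e_0\in H$ be a unit vector, and put $\varepsilon_t=\xi_te_0$. Let $\phi$ equal $1$ on $[-\frac14,\frac14]$, vanish outside $(-\frac12,\frac12)$, and be linear in between. Choose integers $K_j$ with

$$K_1^\alpha\ge4,\qquad K_{j+1}\ge K_j^2. \tag{3.1}$$

Given lags $k_{j,i}\in\{1,\dots,K_j-1\}$ and unit vectors $f_{j,i}\in H$, define

$$
X_{t,T}=\xi_te_0+\sum_{j\ge1}K_j^{-\alpha}\sum_{i=1}^{K_j-1}\phi(K_jt/T-i)\,\xi_{t-k_{j,i}}\,f_{j,i},\qquad t\in\mathbb Z. \tag{3.2}
$$

At any time, at most one term of the inner sum is nonzero.

**Lemma 3.1.** *The process (3.2) satisfies (A1) to (A3).*

*Proof.* Its transfer operator is exactly $\mathcal A_{t/T,\omega}$, where

$$
\mathcal A_{v,\omega}=\Big(e_0+\sum_jK_j^{-\alpha}\sum_i\phi(K_jv-i)e^{-\mathrm i\omega k_{j,i}}f_{j,i}\Big)\otimes e_0 .
$$

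This equals $e_0\otimes e_0$ for $v\notin(0,1)$. The $j$-th term has norm at most $K_j^{-\alpha}$ and Lipschitz constant at most $4K_j^{1-\alpha}$ in each variable. By (3.1), a change of size $\delta$ in either variable therefore changes $\mathcal A$ by at most $\sum_j\min(2K_j^{-\alpha},4K_j^{1-\alpha}\delta)\le C\delta^\alpha$. ∎

### 3.1. An infinite-dimensional example

In the first example, at the sample sizes $T=K_j$, the observations all carry a small copy of the same innovation, each in a different direction.

**Proposition 3.2.** *In (3.2), let $k_{j,i}=i$ and let $e_0$ and all $f_{j,i}$ be orthonormal. Then, for every $u\in(0,1)$ and $1\le p\le\infty$,*

$$
\liminf_{j\to\infty}\ K_j^{2\alpha-1/p}\,\inf_\omega\big\|\mathcal F^{(K_j)}_{u,\omega}-\mathcal F_{u,\omega}\big\|_p\ \ge\ \frac{\min(u,1-u)^{1/p}}{2\pi}.
$$

*Proof.* The autocovariances vanish for $|s|>2T$, so $\mathcal F^{(T)}_{u,\omega}$ is defined for every $\omega$. Let $T=K_j$ and $t_0=\lfloor uT\rfloor$. For $1\le i<T$ and all $t\in\mathbb Z$,

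$$\langle X_{t,T},f_{j,i}\rangle=T^{-\alpha}\xi_0\,\mathbf 1\{t=i\}.$$

For $1\le m<\min(t_0,T-t_0)$, put $x_m=f_{j,t_0-m}$ and $y_m=f_{j,t_0+m}$. Only the lag $s=2m$ contributes to $\langle\mathcal F^{(T)}_{u,\omega}x_m,y_m\rangle$, which thus has modulus $T^{-2\alpha}/(2\pi)$. On the other hand $\langle\mathcal F_{u,\omega}x_m,y_m\rangle=0$, because $\phi(K_ju-i)\ne0$ for at most one $i$.

For orthonormal systems $(x_m)$ and $(y_m)$, the $\ell^p$-norm of $(\langle Bx_m,y_m\rangle)_m$ is at most $\|B\|_p$ (Simon, 2005, Proposition 2.6). There are at least $\min(u,1-u)T-2$ admissible values of $m$, and the claim follows. ∎

### 3.2. Scalar examples

Now take $f_{j,i}=e_0$. For each $j$ choose integers $L\ge16$ and $64\le r\le n$, and put $K=4Ln$. Here the index $j$ is suppressed. The lags follow a sawtooth:

$$k_i=2L(n+m)\quad\text{if } i\equiv n+m \pmod r,\quad 0\le m<r. \tag{3.3}$$

Thus $K/2\le k_i<K$. The Wigner–Ville operator reads the filter along the line $s\mapsto(u+s/(2T),s)$ in the time–lag plane. Varying $T$ turns this line, so a single tooth of (3.3) can be followed from a whole interval of times $u$. To state this precisely, let

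$$
h=\frac rK=\frac r{4Ln},\qquad \rho=\frac n{16rK}=\frac1{64rL},\qquad \Lambda=r\,L^{4\eta-2\alpha}n^{2\eta-2\alpha}.
$$

**Lemma 3.3.** *Let $\eta\ge0$, and suppose that $0<u\le1-1/L_j$ and $\operatorname{dist}(u,h_j\mathbb Z)\le\rho_j$. Then there is an integer $T\ge K_j$ such that $T^{2\eta}\Delta_{T,p}(u)^2\ge c\Lambda_j$ for all $p$, where $c$ depends only on $\alpha$ and $\eta$.*

The proof is in section A1 of the Appendix. In each choice of parameters below, the free parameter is taken to grow fast enough for (3.1) to hold.

*Proof of Theorem 2.1(iii).* If $\eta\ge2\alpha-1/p$, apply Proposition 3.2. In the other two cases take $n_j=8r_j^2$. Then $\rho_j=h_j/2$, so every $u$ satisfies the distance condition of Lemma 3.3.

If $\eta\ge\alpha/2$, take $r_j=64$ and $L_j\to\infty$. Then $\Lambda_j$ is bounded away from zero, and $E_p(\eta)=(0,1)$.

If $\eta\ge\alpha-1/4$, let $r_j\to\infty$ and let $L_j$ take each integer value $L\ge16$ infinitely often. Given $u$, choose $L$ with $u\le1-1/L$. Along the indices with $L_j=L$, the quantity $\Lambda_j$ is a fixed multiple of $r_j^{1+4\eta-4\alpha}\ge1$. Hence $u\in E_p(\eta)$. ∎

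*Proof of the lower bound in Theorem 2.1(ii).* Write $d=d(\alpha,\eta)$. The restrictions on $\eta$ give $0\le d<1$. Let $n_j\to\infty$.

If $\alpha\le1/2$, then $1/2<2\alpha-2\eta\le1$, and we take $L=16$ and $r=\lceil n^{2\alpha-2\eta}\rceil$. This gives $h\asymp n^{-(1-2\alpha+2\eta)}$ and $\rho\asymp n^{-(2\alpha-2\eta)}$.

If $\alpha>1/2$, we take $r=n$ and $L=\lceil16n^\kappa\rceil$, where $\kappa=(1-2\alpha+2\eta)/(2\alpha-4\eta)\ge0$. This gives $h\asymp n^{-\kappa}$ and $\rho\asymp n^{-1-\kappa}$.

In both cases $\Lambda_j\asymp1$ and $h_j\asymp\rho_j^d$. By Lemma 3.3, $E_p(\eta)$ contains

$$D=\big\{u\in[\tfrac14,\tfrac34]:\operatorname{dist}(u,h_j\mathbb Z)\le\rho_j\text{ for all }j\big\}.$$

If $d=0$, then $h_j=1/64$ for all $j$, so $1/2\in D$.

For $d>0$ we use the following bound (Falconer, 2003, Example 4.6). Suppose that, in a nested construction by disjoint closed intervals with lengths tending to zero, each interval of level $j-1$ contains at least $m_j\ge2$ intervals of level $j$. Suppose these are separated by gaps of at least $\epsilon_j$, with $\epsilon_j$ strictly decreasing. Then the limit set has dimension at least

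$$\liminf_{j\to\infty}\frac{\log(m_1\cdots m_{j-1})}{-\log(m_j\epsilon_j)}.$$

Put $\rho_0=1/4$. Since $0<d<1$, we can let $n_j$ grow so fast that $h_j\le\rho_{j-1}/4$, $\rho_j\le h_j/4$ and $\log\rho_{j-1}/\log h_j\to0$. Start from $[\frac14,\frac34]$. At level $j$, keep those intervals of radius $\rho_j$ centred in $h_j\mathbb Z$ that lie in an interval of level $j-1$. The bound applies with $m_j=\lfloor\rho_{j-1}/h_j\rfloor$ and $\epsilon_j=h_j/2$. As $m_j\epsilon_j\ge\rho_{j-1}/4$,

$$\dim D\ge\liminf_{j\to\infty}\frac{\log m_{j-1}}{\log(4/\rho_{j-1})}=d. \qquad ∎$$

## 4. Size of the exceptional set

### 4.1. Decomposition into scales

Let $g_v(\omega)=\mathcal A_{v,\omega}\Sigma^{1/2}$, with $g_v=g_0$ for $v<0$ and $g_v=g_1$ for $v>1$. Since $\Sigma$ is trace class, $g$ is bounded and $\alpha$-Hölder in Hilbert–Schmidt norm. With $g^{(T)}_{t/T}(\omega)=\mathcal A^{(T)}_{t,\omega}\Sigma^{1/2}$, we have

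$$
\mathcal C^{(T)}_{u,s}=\big(g^{(T)}_{t_s^+/T}\,g^{(T)\dagger}_{t_s^-/T}\big)^{\wedge}(s),
\qquad 2\pi\mathcal F_{u,\cdot}=g_ug_u^\dagger. \tag{4.1}
$$

In this section and in section A2, the numbers $K$, $M$ and $T_0$ range over $1,2,4,\dots$. Fix a shift $\tau\in\{0,1/3\}$, which is suppressed in the notation. The *$K$-cells* are the intervals $[\tau+i/K,\tau+(i+1)/K)$, $i\in\mathbb Z$.

Let $G^K_v$ be the Fejér mean of order $K$ of $g_{v_0}$, where $v_0$ is the left endpoint of the $K$-cell containing $v$. The Fejér kernel is bounded by $C\min(K,K^{-1}\omega^{-2})$ and $\alpha<1$, so $\|G_v^K(\omega)-g_v(\omega)\|_2\le CK^{-\alpha}$. Setting $g^1=G^1$ and $g^K=G^K-G^{K/2}$, we obtain

$$g=\sum_Kg^K,\qquad \sup_{v,\omega}\|g_v^K(\omega)\|_2\le CK^{-\alpha}. \tag{4.2}$$

Each $g^K_v$ is a trigonometric polynomial of degree at most $K$. It is constant in $v$ on each $K$-cell $I$, where we denote it by $g_I^K$.

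For two families $a_v,b_v$ of functions of frequency, define

$$
W_{u,T}(a,b)(\omega)=\sum_{|s|\le2T}\big(a_{t_s^+/T}\,b_{t_s^-/T}^\dagger\big)^\wedge(s)\,e^{-\mathrm is\omega}.
$$

All rescaled times in this sum lie in $[-1,2)$. Since $t^+_{-s}=t^-_s$, we have $W_{u,T}(b,a)=W_{u,T}(a,b)^\dagger$.

**Lemma 4.1.** *Under (A1) to (A3), for all $u\in(0,1)$, $T\ge1$ and $1\le p\le\infty$,*

$$
\Delta_{T,p}(u)\le CT^{-\alpha/2}+C\sum_{\tau}\ \sum_{K:\,12K^2\ge T}\ \sum_{M\le K}\|W_{u,T}(g^K,g^M)\|_{(p)}.
$$

### 4.2. Tubes in the time–lag plane

A *block* is a quadruple $B=(\tau,K,M,T_0)$ with $M\le K$ and $T_0\le12K^2$. Fix a block, let $T_0\le T<2T_0$, and put

$$\ell=\min(1,K/T_0),\qquad w=1+M\ell .$$

Then $K\ell\ge1/12$ and $T_0\le K/\ell$. Only lags in $S=\{s:|s|\le2\min(K,T)\}$ contribute to $W_{u,T}(g^K,g^M)$. For these lags, the points $t_s^\pm/T$ lie in one interval of length $2\ell$, and each is within $2\ell$ of $u$.

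On the pairs $(I,k)$, where $I$ is a $K$-cell meeting $[-1,2)$ and $k\in\mathbb Z$, define a measure by

$$\nu\{(I,k)\}=cK^{2\alpha}\|\hat g_I^K(k)\|_2^2.$$

By (4.2) and Parseval's identity, $c$ can be chosen so that each cell carries mass at most one. The total mass is then at most $4K$. The *tube* of $(u,T)$ is

$$\Gamma_{u,T}=\big\{(I,k):\ t_s^+/T\in I\text{ and }|k-s|\le M\text{ for some }s\in S\big\}.$$

Counting its cells gives

$$\nu(\Gamma_{u,T})\le2K\ell+2\le26K\ell. \tag{4.3}$$

**Lemma 4.2.** *For $1\le p\le2$ and $\theta=2/p-1$,*

$$\|W_{u,T}(g^K,g^M)\|_{(p)}^2\le CM^\theta(KM)^{-2\alpha}\,\nu(\Gamma_{u,T}).$$

Tubes that start from distant times overlap little, whatever the two sample sizes in $[T_0,2T_0)$. Consequently, few times can have a heavy tube.

**Lemma 4.3.** *For $R\ge1$, the set*

$$U_B(R)=\big\{u\in(0,1):\nu(\Gamma_{u,T})>R\text{ for some }T\in[T_0,2T_0)\big\}$$

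*is covered by at most $8K/R$ intervals of length $Cw\ell\log(2K)/R$.*

The three lemmas are proved in section A2 of the Appendix.

### 4.3. Proof of the upper bounds

*Proof of Theorem 2.1(i).* Lemma 4.2 with $p=1$ and (4.3) give

$$\|W_{u,T}(g^K,g^M)\|_{(1)}\le CM^{1/2-\alpha}K^{1/2-\alpha}\min(1,K/T)^{1/2}.$$

For $1/2<\alpha<1$, the sum over $M$ converges. The terms increase geometrically in $K$ up to $K=T$ and decrease geometrically afterwards, so the sum over $K$ is $O(T^{1/2-\alpha})$. Since $T^{-\alpha/2}\le T^{1/2-\alpha}$, the result follows from Lemma 4.1. ∎

*Proof of the upper bound in Theorem 2.1(ii).* We may assume $p\le2$. Indeed, $\Delta_{T,p}\le\Delta_{T,2}$ for $p>2$, and $0\le\eta<\alpha-1/4$ implies $\eta<2\alpha-1/2$.

Fix $\zeta\in(\eta,\eta^*)$ and put $\beta=1-2\alpha+2\zeta$ and $\gamma=2\alpha-\theta$. Then $\beta>0$, and $\gamma-\beta=2(2\alpha-1/p-\zeta)>0$. For each block let

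$$R_B=(\ell/K)^{2\zeta}K^{2\alpha}M^\gamma,\qquad U_B=U_B(R_B).$$

As $R_B\ge(12K^2)^{-2\zeta}K^{2\alpha}$ and $\zeta<\alpha/2$, we have $R_B\ge1$ for large $K$.

Suppose first that $u$ belongs to only finitely many $U_B$. For large $T$, all $K$ in Lemma 4.1 are large. Lemma 4.2 and $T\le2K/\ell$ then give

$$T^\eta\|W_{u,T}(g^K,g^M)\|_{(p)}\le CT^\eta(\ell/K)^\zeta\le CK^{\eta-\zeta}.$$

Therefore

$$T^\eta\Delta_{T,p}(u)\le CT^{\eta-\alpha/2}+C\sum_{K:\,12K^2\ge T}K^{\eta-\zeta}\log(2K)\longrightarrow0 .$$

Thus every point of $E_p(\eta)$ lies in infinitely many $U_B$.

To cover these sets, write $M=K^y$ and $\ell=K^{-z}$ with $y,z\ge0$. Then $K/R_B=K^{P}$ and $w\ell/R_B\le2K^{-Q}$, where

$$P=\beta+2\zeta z-\gamma y,\qquad Q=1-P+z-\max(y-z,0).$$

By (4.3), $U_B$ is empty unless $R_B<26K\ell$, that is, unless

$$(1-2\zeta)z+\gamma y<\beta+\frac{\log26}{\log K}.$$

In that case $(y,z)$ is within $C/\log K$ of the triangle $\{y,z\ge0,\ (1-2\zeta)z+\gamma y\le\beta\}$. At its vertices we find:

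| $(y,z)$ | $P$ | $Q$ |
|---|---|---|
| $(0,0)$ | $\beta$ | $2\alpha-2\zeta$ |
| $(0,\ \beta/(1-2\zeta))$ | $\beta/(1-2\zeta)$ | $1$ |
| $(\beta/\gamma,\ 0)$ | $0$ | $1-\beta/\gamma$ |

At each vertex $Q>0$ and $P\le d(\alpha,\zeta)Q$. Since $P$ is affine and $Q$ is concave, there is $Q_0>0$ such that $Q\ge Q_0$ and $P\le d(\alpha,\zeta)Q$ on the whole triangle. Both functions are Lipschitz, so a displacement of size $C/\log K$ changes $K^P$ and $K^Q$ only by bounded factors.

Let $\sigma>d(\alpha,\zeta)$. For large $K$, Lemma 4.3 now covers $U_B$ by intervals whose lengths, raised to the power $\sigma$, sum to at most

$$CK^{-(\sigma-d(\alpha,\zeta))Q_0}\log^\sigma(2K).$$

There are $O(\log^2(2K))$ blocks for each $K$, so these bounds are summable over the blocks. The set of points lying in infinitely many $U_B$ therefore has $\sigma$-dimensional Hausdorff measure zero. Letting $\sigma\downarrow d(\alpha,\zeta)$ and then $\zeta\downarrow\eta$ completes the proof. ∎

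## 5. Concluding remarks

For transfer operators with a common Hölder exponent $\alpha\in(0,1)$ in time and frequency, we have determined how large the set of times with a poor Wigner–Ville approximation can be. The three vertices in section 4.3 correspond to the constructions of section 3. The first two are realized by the scalar sawtooth filters and account for the two branches of $d(\alpha,\eta)$. At the third, the covering intervals cease to shrink when the rate exponent reaches $2\alpha-1/p$, which is the rate of Proposition 3.2. This is the only place where the norm enters.

The upper bounds concern the error integrated over frequencies, as in the original theorem. We have not treated convergence at individual frequencies, or different Hölder exponents in the two variables.

## Appendix

### A1. Proofs of section 3

*Proof of Lemma 3.3.* We suppress $j$ and identify multiples of $e_0\otimes e_0$ with numbers. Write the process as $\sum_{k\ge0}a_k(t/T)\xi_{t-k}$, where $a_0=1$ and all $a_k\ge0$. The Fourier coefficients of $2\pi\mathcal F_{u,\cdot}$ are $c_u(s)=\sum_{k\ge0}a_{k+s}(u)a_k(u)$ for $s\ge0$. By (3.1), all lags belonging to smaller $j$ are less than $K/2$, and

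$$\sum_{s\ge K/2}c_u(s)\le\Big(\sum_{k\ge K/2}a_k(u)\Big)\Big(\sum_{k\ge0}a_k(u)\Big)\le4K^{-\alpha}. \tag{A.1}$$

By assumption, $Ku=Nr+x$ with $N\in\mathbb Z$ and $|x|\le n/(16r)$. Put

$$T^*=\frac{LK}{1-x/n},\qquad T=\lceil T^*\rceil,$$

so that $T\ge T^*\ge LK/2$. For $0\le m<r$, let $i=Nr+n+m$ and $s=k_i=2L(n+m)$. Since $0<Ku\le K-4n$, we have $1\le i<K$. Direct calculation gives

$$K\Big(u+\frac s{2T^*}\Big)-i=-\frac{mx}n,$$

which has modulus at most $1/16$. Replacing $T^*$ by $T$ changes the left side by at most $K^2/(2T^{*2})\le2/L^2$. Replacing $u+s/(2T)$ by $t_s^+/T$ changes it by at most $K/T\le2/L$. As $L\ge16$, we obtain $|Kt_s^+/T-i|<1/4$, and hence $a_s(t_s^+/T)\ge K^{-\alpha}$. By positivity,

$$\mathcal C^{(T)}_{u,s}=\sum_{k\ge0}a_{k+s}(t_s^+/T)\,a_k(t_s^-/T)\ge K^{-\alpha}.$$

This holds for $r$ distinct lags $s\ge K/2$. Parseval's identity, (A.1) and $r\ge64$ yield

$$2\pi\Delta_{T,p}(u)\ge(\sqrt r-4)K^{-\alpha}\ge\tfrac12\sqrt r\,K^{-\alpha}.$$

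The claim follows from $T\ge LK/2$ and $K=4Ln$. ∎

### A2. Proofs of section 4

We abbreviate $W=W_{u,T}$. If $b$ is a trigonometric polynomial of degree at most $M$, then

$$(ab^\dagger)^\wedge(s)=\sum_{|l|\le M}\hat a(s+l)\,\hat b(l)^\dagger. \tag{A.2}$$

The next inequality takes the place of Parseval's identity in the trace norm.

**Lemma A.1.** *Let $a_v$ be functions with $\|a_v\|_{(2)}<\infty$, and suppose that only lags in $S'\subset[-2T,2T]$ contribute to $W(a,g^M)$. If the points $t_s^-/T$, $s\in S'$, lie in $N$ of the $M$-cells, then*

$$\|W(a,g^M)\|_{(1)}^2\le CNM^{-2\alpha}\sum_{s\in S'}\sum_{|l|\le M}\|\hat a_{t_s^+/T}(s+l)\|_2^2 .$$

*Proof.* Let $J$ run through these $N$ cells. By (A.2),

$$
W(a,g^M)(\omega)=\sum_J\sum_{|l|\le M}\Phi_{J,l}(\omega)\,\hat g_J^M(l)^\dagger,
\qquad
\Phi_{J,l}(\omega)=\sum_{s\in S':\,t_s^-/T\in J}\hat a_{t_s^+/T}(s+l)e^{-\mathrm is\omega}.
$$

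The bound $\|AB^\dagger\|_1\le\|A\|_2\|B\|_2$ and the Cauchy–Schwarz inequality give

$$\|W(a,g^M)(\omega)\|_1^2\le\Big(\sum_{J,l}\|\hat g_J^M(l)\|_2^2\Big)\Big(\sum_{J,l}\|\Phi_{J,l}(\omega)\|_2^2\Big).$$

The first factor is at most $CNM^{-2\alpha}$ by (4.2). Integrate over $\omega$ and apply Parseval's identity to each $\Phi_{J,l}$. ∎

*Proof of Lemma 4.1.* We bound three error terms in $\|\cdot\|_{(1)}$, which dominates $\|\cdot\|_{(p)}$.

*Long lags.* For $s>2T$ we have $t_s^-\le0$ and $t_s^+\ge T$, and $t_s^+>T$ once $s>2T+1$. By (4.1) and (A2), the part of $2\pi\mathcal F^{(T)}_{u,\cdot}$ with $s>2T$ therefore differs by $O(1/T)$ from the corresponding tail of the Fourier series of $g_1g_0^\dagger$.

Expand both factors by (4.2) and group the products according to the larger scale. This gives $g_1g_0^\dagger=\sum_K\Psi_K$, where $\Psi_K$ has degree at most $2K$ and $\sup_\omega\|\Psi_K(\omega)\|_1\le CK^{-\alpha}$. Only $K>T$ contributes to the tail. Restricting $\Psi_K$ to $2T<s\le2K$ is convolution with a Dirichlet-type kernel of $L^1$-norm $O(\log(2K))$. The tail thus has norm $O(T^{-\alpha}\log(2T))$. The part with $s<-2T$ is the adjoint of the part with $s>2T$, so

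$$\big\|2\pi\mathcal F^{(T)}_{u,\cdot}-W(g^{(T)},g^{(T)})\big\|_{(1)}\le CT^{-\alpha/2}.$$

*Replacement of $g^{(T)}$ by $g$.* Let $a=g^{(T)}-g$ on $\mathbb Z/T$, so that $\sup_{v,\omega}\|a_v(\omega)\|_2\le C/T$. Bounding the $4T+1$ terms separately gives $\|W(a,a)\|_{(1)}\le C/T$ and $\|W(a,g^M)\|_{(1)}\le CM^{-\alpha}$. Lemma A.1, with $N\le4M$, also gives $\|W(a,g^M)\|_{(1)}\le CM^{-\alpha}(M/T)^{1/2}$. Since $\min(1,x)\le x^\alpha$,

$$\|W(a,g)\|_{(1)}\le C\sum_MM^{-\alpha}(M/T)^{\alpha/2}\le CT^{-\alpha/2}.$$

The same bound holds for the adjoint $W(g,a)$. Hence $W(g^{(T)},g^{(T)})$ may be replaced by $W(g,g)=\sum_{K,M}W(g^K,g^M)$. For fixed $T$, this series converges absolutely.

*Coarse scales.* Let $K_0$ be the largest power of two with $12K_0^2<T$. If there is none, there are no coarse scales to remove. The grids $\mathbb Z/K_0$ and $1/3+\mathbb Z/K_0$ are at distance $1/(3K_0)$ from each other (the familiar one-third trick). For one of the two shifts, $u$ is therefore at distance at least $1/(6K_0)>2K_0/T$ from the endpoints of its $K_0$-cell. Use this shift.

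If $K,M\le K_0$, only lags $|s|\le2K_0\le 2T$ contribute, and for these $|t_s^\pm/T-u|\le2K_0/T$. As the cells are nested, $W(g^K,g^M)=g_u^Kg_u^{M\dagger}$. These terms cancel in $W(g,g)-g_ug_u^\dagger$. By (4.2), the remaining terms of $g_ug_u^\dagger$ have total norm $O(T^{-\alpha/2})$. For the remaining terms of $W(g,g)$, taking adjoints reduces to $M\le K$. ∎

*Proof of Lemma 4.2.* First let $p=2$. For a $K$-cell $I$, let $\tilde g_I$ be obtained from $g_I^K$ by keeping only the Fourier coefficients with $(I,k)\in\Gamma_{u,T}$. Let $J$ be an $M$-cell, and consider the lags $s\in S$ with $t_s^+/T\in I$ and $t_s^-/T\in J$. By (A.2), the coefficients of $W(g^K,g^M)$ at these lags are those of $\tilde g_Ig_J^{M\dagger}$. By Bessel's inequality, their squared Hilbert–Schmidt norms sum to at most $CM^{-2\alpha}\|\tilde g_I\|_{(2)}^2$.

The sum $t_s^++t_s^-$ takes only the values $\lfloor2uT\rfloor$ and $\lfloor2uT\rfloor-1$. Given $I$, the point $t_s^-/T$ thus lies in one of two intervals of length $1/K\le1/M$, so at most four cells $J$ occur. Summing over $I$ proves the case $p=2$.

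For $p=1$, apply Lemma A.1 with $S'=S$ and $N\le2M\ell+2=2w$. Each term of the double sum has the form $\|\hat g_I^K(k)\|_2^2$ with $(I,k)\in\Gamma_{u,T}$. A given pair occurs at most $2M+1\le3M$ times, because $|k-s|\le M$. It also occurs at most $2(T/K+1)\le6/\ell$ times, because $t_s^+/T\in I$. The case $p=1$ follows, since

$$w\min(3M,6/\ell)\le3M+M\ell\cdot6/\ell=9M.$$

For $1<p<2$, use $\|A\|_p\le\|A\|_1^\theta\|A\|_2^{1-\theta}$ and Hölder's inequality in $\omega$. ∎

*Proof of Lemma 4.3.* We first show that, for $T,T'\in[T_0,2T_0)$ and $\delta=|u-u'|>0$,

$$\nu(\Gamma_{u,T}\cap\Gamma_{u',T'})\le80\,w\ell/\delta. \tag{A.3}$$

Let $(I,k)$ belong to both tubes. There are $v\in I\cap\mathbb Z/T$ and $v'\in I$, within $2\ell$ of $u$ and $u'$ respectively, such that

$$|k-2T(v-u)|\le M+2,\qquad|k-2T'(v'-u')|\le M+2.$$

Since $|v-v'|\le1/K\le12\ell$, it follows that $\delta\le16\ell$ and

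$$\big|(T-T')(v-u)+T'(u'-u)\big|\le M+2+2T_0/K\le V, \tag{A.4}$$

where $V=3M+2/\ell$. Note that $V\ell\le3w$.

All such points $v$ lie in an interval of length $\lambda=8V\ell/(T_0\delta)$. If $T_0\delta<2V$, this follows from $|v-u|\le2\ell$. If $T_0\delta\ge2V$, then (A.4) forces $2\ell|T-T'|\ge T_0\delta/2$, and it confines $v$ to an interval of length $2V/|T-T'|\le\lambda$.

The points of $\mathbb Z/T$ in an interval of length $\lambda$ occupy at most $\min(K,T)\lambda+2$ cells. As $\min(K,T)\le2T_0\ell$ and $\delta\le16\ell$, this number is at most

$$\frac{16V\ell^2}{\delta}+2\le\frac{48w\ell}\delta+\frac{32\ell}\delta\le\frac{80w\ell}\delta .$$

Each cell has mass at most one, which proves (A.3).

Now let $\delta_0=160\,w\ell\,(1+\log(9K))/R$ and $m=\lfloor8K/R\rfloor+1\le9K$. Suppose that $U_B(R)$ contains points $u_1<\dots<u_m$ with gaps of at least $\delta_0$. For each $u_i$ choose a tube $\Gamma_i$ of mass greater than $R$. Bonferroni's inequality and (A.3) give

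$$
4K\ge\sum_i\nu(\Gamma_i)-\sum_{i<j}\nu(\Gamma_i\cap\Gamma_j)
\ge mR-m\,\frac{80w\ell}{\delta_0}(1+\log m)\ge\frac{mR}2>4K,
$$

a contradiction. A maximal $\delta_0$-separated subset of $U_B(R)$ thus has at most $8K/R$ points, and the intervals of radius $\delta_0$ around them cover $U_B(R)$. ∎
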